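# Secret Keys and Bound Information in Random Channels with Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a random channel from a sender with $n$ letters to a receiver with $m=\lceil\gamma n\rceil$ letters and an eavesdropper with $s$ letters. Its transition probabilities are obtained by normalizing i.i.d. positive weights with mean $1$, variance $v>0$ and a finite exponential moment. We prove that key agreement with unlimited two-way public discussion has a sharp threshold at $s=4nm(\sqrt n+\sqrt m)^2/v$. With probability tending to one as $n\to\infty$, the secret-key capacity is positive below $1-\varepsilon$ times this value and exactly zero above $1+\varepsilon$ times it. The intrinsic information of the associated source vanishes at a second sharp threshold, of order $n^5/\ln^2n$, whose constant we also determine. Between the two thresholds the source has bound information. In particular, if
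$$(16+\varepsilon)\,n^3\le s\le\Big(\frac{64}{81\pi^2}-\varepsilon\Big)\frac{n^5}{\ln^2n},$$
then all but a vanishing fraction, by volume, of the distributions on $[n]\times[n]\times[s]$ cost secret bits to create and yield none.

## I. Introduction

Two parties who may talk in public can sometimes extract a secret key from a noisy channel even when an eavesdropper has the better signal [2, 3]. Let $\mathsf W(y,z|x)$ be a discrete memoryless channel whose input $x\in[n]$ is chosen by Alice and whose outputs $y\in[m]$ and $z\in[s]$ go to Bob and Eve. A protocol uses the channel $\ell$ times. Alice and Bob have private randomness and exchange public messages at any time, and Alice may adapt her inputs to these messages. Finally they output keys $K_A,K_B\in[\lceil e^{\ell R}\rceil]$. With $F$ denoting the transcript, the *secret-key capacity* $C_{\rm key}(\mathsf W)$ is the supremum of the rates $R$ for which one can achieve
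$$\mathbb P[K_A\ne K_B]\to0,\qquad \tfrac1\ell H(K_A|F,Z^\ell)\to R .$$
If the triples $(X,Y,Z)$ are instead drawn i.i.d. from a distribution $P$, the same definition gives the *secret-key rate* $S(P)$. Clearly $S(P)\le C_{\rm key}(\mathsf W)$ when $P=P_X\mathsf W$. Even the positivity of $S(P)$ is hard to decide: the characterization in [4] involves blocks of unbounded length.

The reverse task is to create $P$ by public discussion. The rate $I_{\rm form}(P)$ of secret bits that this consumes satisfies [5, 6]
$$S(P)\le I(X;Y{\downarrow}Z):=\inf_{Z\to\bar Z}I(X;Y|\bar Z)\le I_{\rm form}(P),\tag{1}$$
where the infimum, called the *intrinsic information*, runs over channels applied to $Z$. If some $\bar Z$ makes $X$ and $Y$ conditionally independent, then $I_{\rm form}(P)=0$. A source has *bound information* if $S(P)=0<I(X;Y{\downarrow}Z)$.

In this paper we determine which of these quantities vanish for a typical large channel. We use the ensemble of Sutter, Sutter and Lygeros [1], who studied the Shannon capacity of channels with normalized i.i.d. entries, and we divide its output between Bob and Eve. Their setting is the case $s=1$. For a uniformly random distribution on $[n]\times[n]\times[s]$, our results give the following picture with probability tending to one.

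| Eve's alphabet | $S(P)$ | $I(X;Y{\downarrow}Z)$ and $I_{\rm form}(P)$ |
|---|---|---|
| $s\le(16-\varepsilon)n^3$ | positive | positive |
| $(16+\varepsilon)n^3\le s\le(\frac{64}{81\pi^2}-\varepsilon)\frac{n^5}{\ln^2n}$ | zero | positive |
| $s\ge(\frac{64}{81\pi^2}+\varepsilon)\frac{n^5}{\ln^2n}$ | zero | zero |

For $n^3\ll s\ll n^5/\ln^2n$ the intrinsic information is even asymptotic to $I(X;Y)$. No processing of Eve's data then removes a noticeable fraction of the correlation, and yet no key can be distilled from it.

Bound information was conjectured by Gisin and Wolf in 2000 [7]. Its existence was proved in 2026 by Pauwels, Gisin and Renner [8], who gave an explicit source on two bits and a trit and a two-parameter family containing it. Sun, Bhatti and Elkouss [9] found examples arising in quantum key distribution. The proof in [8] uses a comparison principle of Gohari, Günlü and Kramer [4], see also [10]: the key rate is zero if Eve's channel is less noisy than a channel whose output makes $X$ and $Y$ conditionally independent. Our converse uses the same principle, and our protocol is the variant in [4] of Maurer's repetition protocol [2]. We construct an auxiliary channel for which these two methods meet at the threshold, and we solve the optimization problem in (1) asymptotically. To our knowledge, neither threshold was known, nor that bound information can be typical.

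There is a quantum counterpart. A random state on $\mathbb C^n\otimes\mathbb C^n$ with an $s$-dimensional environment acquires a positive partial transpose at $s\sim4n^2$ [11], but stays entangled until $s$ is of order $n^3$, up to logarithms [12]. Bound entanglement is therefore typical in between. Our results show that classical secrecy has the same three phases.

*Notation.*—Information is measured in nats, and $[n]=\{1,\dots,n\}$. We put $d=nm$ and identify $n\times m$ matrices with vectors in $\mathbb R^d$, indexed by $j=(x,y)$. The Euclidean (Frobenius) norm is $|\cdot|$, the entrywise norms are $|\cdot|_1$ and $|\cdot|_\infty$, and the operator norm is $\|\cdot\|$. We write $\mathbf 1$ for an all-ones vector or matrix, $Q$ for the projection that subtracts from a vector its mean, and $a\wedge b$ for the minimum. The matrix $f\oplus g$ has entries $f(x)+g(y)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants $c,C>0$ may depend on the law of the weights and on fixed parameters. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in the remaining variables.

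*Structure.*—Section II establishes the threshold for key agreement. Section III computes the intrinsic information and deduces that bound information is typical. Section IV lists open questions. The appendices contain the random matrix estimates and the proofs of two propositions.

## II. Threshold for the Secret-Key Capacity

Let $(V_{x,y,z})_{x\in[n],y\in[m],z\in[s]}$ be i.i.d. copies of a random variable $V$, and define
$$\mathsf W(y,z|x)=\frac{V_{x,y,z}}{\sum_{y',z'}V_{x,y',z'}},\qquad P(x,y,z)=\frac{V_{x,y,z}}{\sum_{x',y',z'}V_{x',y',z'}} .$$
Thus $P=P_X\mathsf W$. All three parties know the realization. The following assumptions are in force throughout the paper.

**Assumption II.1.** $V$ is almost surely positive, $\mathbb E[V]=1$, $v:=\operatorname{Var}[V]>0$, and $\mathbb E[e^{cV}]<\infty$ for some $c>0$.

**Assumption II.2.** $m=\lceil\gamma n\rceil$ for a fixed $\gamma>0$, and $s=s(n)$ is a sequence of positive integers.

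The condition $\mathbb E[V]=1$ is only a normalization. Put
$$s_{\rm key}:=\frac{4nm(\sqrt n+\sqrt m)^2}{v}.$$

**Theorem II.3 (Key threshold).** *Let Assumptions II.1 and II.2 hold and fix $\varepsilon\in(0,1)$.*

1. *If $s\le(1-\varepsilon)s_{\rm key}$, then w.h.p. $C_{\rm key}(\mathsf W)\ge S(P)>0$.*
2. *If $s\ge(1+\varepsilon)s_{\rm key}$, then w.h.p. $C_{\rm key}(\mathsf W)=S(P)=0$. Moreover, w.h.p. every protocol of every length $\ell$ satisfies*
$$H(K_A|F,Z^\ell)\le H(K_A|K_B).\tag{2}$$

*Proof.* See Section II A. ∎

**Remark II.4.** Inequality (2) excludes even a single nearly perfect secret bit, however often the channel is used.

**Example II.5 (Exponential distribution).** For exponential weights, $\mathsf W$ is uniformly distributed on the set of all channels and $P$ is uniformly distributed on the simplex. Here $v=1$, and for $m=n$ the threshold is $16n^3$.

**Example II.6 (Gamma distribution).** Gamma weights with shape $k$ give the symmetric Dirichlet distribution with parameter $k$. Here $v=1/k$, and for $m=n$ the threshold is $16kn^3$.

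The threshold has a simple informal explanation. The best correlated unit-variance functions $f(X)$ and $g(Y)$ have correlation about $\sqrt{v/(sd)}\,(\sqrt n+\sqrt m)$, which decreases with $s$. Eve observes each such function with a signal-to-noise ratio of about $v/d$, whatever the (large) value of $s$. Repetition produces a key while twice the correlation exceeds this ratio, that is, while $s<s_{\rm key}$. The main work is to show that no other protocol does better.

### A. Proof of Theorem II.3

Let $V_z=(V_{x,y,z})_{x,y}\in\mathbb R^d$ and
$$G_z=\frac{V_z-\mathbf 1}{\sqrt v},\qquad N=\frac1s\sum_zV_z,\qquad D=N-\mathbf 1 .$$
Let $\mu_z$ and $\mu$ be the mean entries of $V_z$ and $N$, and put
$$a=\frac{N\mathbf 1}{m},\qquad b=\frac{N^\top\mathbf 1}{n\mu},\qquad M=N-ab^\top .$$
Then $P_{XY}=N/(d\mu)$ and $P_XP_Y=ab^\top/(d\mu)$, so the rows and columns of $M$ sum to zero. By Lemma A.1, w.h.p. $\mu=1+o(1)$ and
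$$2\sqrt d\,\|D\|=(v+o(1))\sqrt{s_{\rm key}/s},\qquad 2\sqrt d\,\|M\|=(v+o(1))\sqrt{s_{\rm key}/s}.\tag{3}$$

Let $L=\{f\oplus g: f\perp\mathbf 1,\ g\perp\mathbf 1\}$, a space of dimension $n+m-2$, and let $\Pi$ be the orthogonal projection onto $L$. For $u=f\oplus g\in L$, and for every matrix $h$ whose entries sum to zero,
$$|u|^2=m|f|^2+n|g|^2,\qquad |u|_\infty\le\frac{C|u|}{\sqrt n},\qquad|\Pi h|^2=\frac{|h\mathbf 1|^2}{m}+\frac{|h^\top\mathbf 1|^2}{n}.\tag{4}$$

We begin with achievability. The first lemma is an infinitesimal form of the criterion in [4] and holds for every finite source.

**Lemma II.7.** *If $\operatorname{Var}\big[\mathbb E[f(X)+g(Y)|Z]\big]<4\operatorname{Cov}[f(X),g(Y)]$ for some functions $f$ and $g$, then $S(P)>0$.*

*Proof.* Center $f$ and $g$. Put $r_z=\mathbb E[f+g|Z=z]$, $c_z=\mathbb E[fg|Z=z]$ and $\bar c=\mathbb E[fg]$. For small $\delta>0$, Alice and Bob privately draw signs $A$ and $B$ with conditional means $\delta f(X)$ and $\delta g(Y)$. Each of the two agreeing sign pairs has probability $p=(1+\delta^2\bar c)/4$. Each of the two disagreeing pairs has probability $\alpha=(1-\delta^2\bar c)/4$. Further,
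$$q_\pm(z):=\mathbb P[A=B=\pm1,\,Z=z]=\tfrac14P_Z(z)(1\pm\delta r_z+\delta^2c_z),$$
so that
$$\beta:=\sum_z\sqrt{q_+(z)q_-(z)}=\tfrac14\Big(1+\delta^2\bar c-\tfrac{\delta^2}2\mathbb E[r_Z^2]+O(\delta^4)\Big).$$
By hypothesis we can fix $\delta$ such that $\alpha<\beta\le p$.

In a block of $2k$ samples, each party accepts if its signs consist of $k$ equal signs followed by $k$ opposite ones, and keeps the first sign. Acceptance is announced publicly. Condition on both parties accepting, and call the retained signs $K_A$ and $K_B$. They differ with probability at most $(\alpha/p)^{2k}$, so $H(K_A|K_B)=O(k(\alpha/p)^{2k})$.

Given $K_A=K_B$, Eve has to decide between $k$ samples of $q_+\otimes q_-/p^2$ and $k$ samples of $q_-\otimes q_+/p^2$. By symmetry, the Chernoff exponent of this test is attained at $1/2$. Her least error probability is therefore $(\beta/p)^{2k}e^{-o(k)}$, and $H(K_A|Z^{2k})$ is at least a constant multiple of it. For large $k$ we get $H(K_A|Z^{2k})>H(K_A|K_B)$. The difference of these entropies is an achievable key rate per accepted block [2, 3]. ∎

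*Proof of Theorem II.3(1).* Let $f$ and $g$ be top left and right singular vectors of $M$, scaled so that $|f|^2=n$ and $|g|^2=m$. Then $u=f\oplus g\in L$ and $|u|^2=2d$. By (3),
$$4\operatorname{Cov}[f(X),g(Y)]=\frac{4\|M\|}{\sqrt d\,\mu}=(1+o(1))\frac{2v}{d}\sqrt{s_{\rm key}/s}.$$
Since $s=O(n^3)$, Bernstein's inequality gives $\max_z|\mu_z-1|=o(1)$ w.h.p. We have $P_Z(z)=\mu_z/(s\mu)$ and $\mathbb E[u(X,Y)|Z=z]=\sqrt v\langle G_z,u\rangle/(d\mu_z)$. Hence
$$\operatorname{Var}\big[\mathbb E[u(X,Y)|Z]\big]\le(1+o(1))\frac{2v}d(1+\Delta),\qquad\Delta:=\Big|\frac1s\sum_z\Pi G_zG_z^\top\Pi-\Pi\Big| .$$
Over the random weights, $\mathbb E[\Delta^2]\le\mathbb E|\Pi G_1|^4/s\le Cn^2/s$. So w.h.p. $\Delta\le n\ln n/\sqrt s=o(\sqrt{s_{\rm key}/s})$. As $s_{\rm key}/s\ge1/(1-\varepsilon)$, Lemma II.7 applies. ∎

We turn to the converse. Let $T$ be a channel with positive entries, input $(X,Y)$ and output $J$. For a positive distribution $p$ on $[n]\times[m]$ and a matrix $h$ whose entries sum to zero, define the Fisher information
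$$\mathcal I_J(p,h)=\sum_i\frac{(hT)(i)^2}{(pT)(i)} .$$
Define $\mathcal I_Z$ in the same way from Eve's channel $P(z|j)=V_z(j)/(sN(j))$. The next lemma is the comparison principle of [4, 8], written for adaptive channel inputs and combined with the concavity criterion of van Dijk [13].

**Lemma II.8.** *Suppose that $\mathcal I_J(p,h)\le\mathcal I_Z(p,h)$ for all $p$ and $h$, and that the matrix $(N(x,y)T(i|x,y))_{x,y}$ has rank one for every $i$. Then (2) holds and $C_{\rm key}(\mathsf W)=0$.*

*Proof.* As a function of the input law $p$, the difference $H(Z)-H(J)$ has second derivative $\mathcal I_J-\mathcal I_Z\le0$ in direction $h$. It is therefore concave. By Jensen's inequality, $I(U;J)\le I(U;Z)$ for every joint law of an auxiliary variable $U$ and the input $(X,Y)$.

Given a protocol, generate $J_t$ from $(X_t,Y_t)$ through $T$, with fresh randomness for each $t$. Alice and Bob never see $Z_t$ or $J_t$. With $\Omega_t=(F,J^{t-1},Z_{t+1}^\ell)$, we therefore have the Markov chain $(K_A,\Omega_t)-(X_t,Y_t)-(J_t,Z_t)$. Telescoping gives
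$$H(K_A|F,Z^\ell)-H(K_A|F,J^\ell)=\sum_t\big(I(K_A;J_t|\Omega_t)-I(K_A;Z_t|\Omega_t)\big)\le0 .$$

Let $R_A$ and $R_B$ be the private randomness, and fix the values of $F$ and $J^\ell$. Each input $X_t$ is then a function of $R_A$. By the rank-one hypothesis, the probability of $(Y_t,J_t)$ given $X_t$ is a function of $X_t$ times a function of $Y_t$. Consistency with $F$ is a condition on $R_A$ together with a separate condition on $(R_B,Y^\ell)$. Hence $R_A$ and $(R_B,Y^\ell)$ are independent given $(F,J^\ell)$, and so are $K_A$ and $K_B$. Thus $H(K_A|F,J^\ell)\le H(K_A|K_B)$, which proves (2). Fano's inequality gives $C_{\rm key}(\mathsf W)=0$. ∎

It remains to bound $\mathcal I_Z$ from below and to construct $J$. Both estimates must hold for every $p$, including laws concentrated near a single letter.

**Lemma II.9.** *If $s\ge n^{5/2}$, then w.h.p., for all $p$ and $h$,*
$$\mathcal I_Z(p,h)\ge\max\big\{(v-o(1))|\Pi h|^2,\ c|h|^2\big\}.$$

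*Proof.* We construct unbiased estimators for Eve. Let $\bar G=\frac1s\sum_zG_z=D/\sqrt v$. By (3), $|\bar G|=O(n/\sqrt s)=o(1)$. In particular, all entries of $N$ are $1+o(1)$. By Lemma A.2, the matrix
$$\hat\Sigma=\frac1s\sum_zG_zG_z^\top-\bar G\bar G^\top$$
satisfies $\|\hat\Sigma-I\|=o(1)$. For $u\in\mathbb R^d$ put $u'=\hat\Sigma^{-1}(N(j)u(j))_j$, so that $|u'-u|=o(|u|)$, and define
$$\varphi(z)=v^{-1/2}\langle G_z-\bar G,u'\rangle .$$
Since $\sum_z\varphi(z)=0$, every $j$ satisfies
$$\sum_zP(z|j)\varphi(z)=\frac{(\hat\Sigma u')(j)}{N(j)}=u(j).$$
The second estimate of Lemma A.2, together with $|\bar G|=o(1)$, gives
$$\sum_zP(z|j)\varphi(z)^2\le\frac{(1+o(1))|u|^2+C|u|_\infty^2}{v}.$$
Average the first identity against $h$ and the second bound against $p$. The Cauchy–Schwarz inequality yields
$$\langle h,u\rangle^2\le\mathcal I_Z(p,h)\,\frac{(1+o(1))|u|^2+C|u|_\infty^2}{v}.$$
Taking $u=\Pi h$ and using (4) gives the first bound. Taking $u=h$ gives the second. ∎

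**Lemma II.10.** *If $s\ge(1+\varepsilon)s_{\rm key}$, then w.h.p. there is a channel $T$ that satisfies the rank-one condition of Lemma II.8 and, for all $p$ and $h$,*
$$\mathcal I_J(p,h)\le\frac v{\sqrt{1+\varepsilon}}|\Pi h|^2+o(|h|^2).$$

*Proof.* By (3), $\|D\|=O(1/n)$. Let $k=n\wedge m$ and take a singular value decomposition $D=U_1\Sigma U_2^\top$ with $\Sigma$ of size $k\times k$. For an orthogonal matrix $O$ put
$$A=(n/m)^{1/4}U_1\Sigma^{1/2}O,\qquad B=(m/n)^{1/4}U_2\Sigma^{1/2}O .$$
Let $f_i$ and $g_i$ be the columns of $\sqrt kA$ and $\sqrt kB$. Then $\frac1k\sum_if_ig_i^\top=D$.

If $O$ is Haar distributed, each entry of these vectors is subgaussian with variance parameter at most $C\|D\|$. By a union bound we can fix $O$ such that all entries have modulus at most $C\sqrt{\|D\|\ln n}=o(1)$. Define a channel with output alphabet $[k]\times\{\pm\}$ by
$$T(i,\pm|x,y)=\frac{(1\pm f_i(x))(1\pm g_i(y))}{2k\,N(x,y)} .$$
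These probabilities sum to one and satisfy the rank-one condition. Each of them equals $(1+o(1))/(2k)$.

Let $\tilde h(j)=h(j)/N(j)$, so that $|\tilde h-h|=o(|h|)$. For every $p$,
$$\mathcal I_J(p,h)=\frac{1+o(1)}k\sum_i\Big(\langle\tilde h,\mathbf 1+f_ig_i^\top\rangle^2+\langle\tilde h,f_i\oplus g_i\rangle^2\Big).$$
The first inner product has average $\langle\tilde h,N\rangle=0$ over $i$. Its mean square is thus the variance of $f_i^\top\tilde hg_i$, which is at most
$$\frac1k\sum_i(f_i^\top\tilde hg_i)^2\le k\,|A^\top\tilde hB|^2\le k\|D\|^2|\tilde h|^2=o(|h|^2).$$
The root mean square of the second inner product is
$$|A^\top\tilde h\mathbf 1+B^\top\tilde h^\top\mathbf 1|\le(\sqrt d\|D\|)^{1/2}\Big(\frac{|\tilde h\mathbf 1|}{\sqrt m}+\frac{|\tilde h^\top\mathbf 1|}{\sqrt n}\Big)\le(2\sqrt d\|D\|)^{1/2}|\Pi h|+o(|h|),$$
where the last step uses (4). Now apply (3). ∎

*Proof of Theorem II.3(2).* By Lemmas II.9 and II.10, w.h.p.
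$$\mathcal I_J\le\big((1+\varepsilon)^{-1/2}+o(1)\big)\mathcal I_Z\le\mathcal I_Z$$
for all $p$ and $h$. Lemma II.8 completes the proof. ∎

## III. Intrinsic Information and Bound Information

Let $\nu$ be the Marchenko–Pastur measure for singular values,
$$\nu(dt)=\frac{\sqrt{(t_+^2-t^2)(t^2-t_-^2)}}{\pi t}\,dt\quad\text{on }[t_-,t_+],\qquad t_\pm=|1\pm\sqrt\gamma| .$$
It has mass $1\wedge\gamma$ and second moment $\gamma$. Put
$$c_\gamma=\int t\,d\nu,\qquad s_{\rm form}:=\frac{c_\gamma^2\,n^4m}{9v\ln^2n}.$$
For $\tau\in[0,1]$, define $\theta_\tau\in[0,t_+]$ and $\Psi(\tau)$ by
$$\int(t-\theta_\tau)_+\,d\nu=c_\gamma\sqrt\tau,\qquad\Psi(\tau)=\frac1\gamma\int(t\wedge\theta_\tau)^2\,d\nu .$$
The function $\Psi$ is continuous and strictly decreasing, with $\Psi(0)=1$ and $\Psi(1)=0$.

**Theorem III.1 (Asymptotic intrinsic information).** *Let Assumptions II.1 and II.2 hold and let $(X,Y,Z)\sim P$.*

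1. *If $s/n\to\infty$ and $s/s_{\rm form}\to\tau\in[0,1]$, then, in probability,*
$$\frac{2s}v\,I(X;Y)\to1,\qquad\frac{2s}v\,I(X;Y{\downarrow}Z)\to\Psi(\tau).$$
2. *If $s\ge(1+\varepsilon)s_{\rm form}$ for a fixed $\varepsilon>0$, then w.h.p. some channel $Z\to\bar Z$ gives $I(X;Y|\bar Z)=0$. Consequently $I(X;Y{\downarrow}Z)=I_{\rm form}(P)=0$.*

*Proof.* See Section III A. ∎

**Corollary III.2 (Bound information is typical).** *Under Assumptions II.1 and II.2, if $(1+\varepsilon)s_{\rm key}\le s\le(1-\varepsilon)s_{\rm form}$ for a fixed $\varepsilon>0$, then w.h.p.*
$$S(P)=C_{\rm key}(\mathsf W)=0<I(X;Y{\downarrow}Z)\le I_{\rm form}(P).$$

*Proof.* Every subsequence has a further subsequence along which $s/s_{\rm form}\to\tau<1$. Apply Theorems II.3 and III.1 along it, and use (1). ∎

**Example III.3 (Uniform distribution on the simplex).** For $\gamma=1$ we have $\nu(dt)=\pi^{-1}\sqrt{4-t^2}\,dt$ and $c_1=8/(3\pi)$. Exponential weights therefore give $s_{\rm form}=64n^5/(81\pi^2\ln^2n)$. Together with Example II.5, this proves the table in the introduction.

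Informally, the two thresholds differ because Eve is more informative than the variable $J$ of Lemma II.10 long before she can simulate it. Each of her letters carries noise in all $d$ coordinates. To obtain a product law she must mix at least about $d$ letters. Selecting $d$ out of $s$ letters shifts the mean of $G_z$ by at most about $\sqrt{2\ln(s/d)}$, which is $\sqrt{6\ln n}$ for $s\approx n^5$. This limits the nuclear norm of the part of $M$ that she can explain.

### A. Proof of Theorem III.1

We use matching lower and upper bounds.

**Proposition III.4.** *If $s/n\to\infty$ and $s/s_{\rm form}\to\tau\in[0,1]$, then for every $\delta>0$, w.h.p.*
$$I(X;Y{\downarrow}Z)\ge\frac v{2s}(\Psi(\tau)-\delta).$$

**Proposition III.5.** *Fix $\theta\ge0$ and suppose that $\int(t-\theta)_+\,d\nu<c_\gamma\liminf\sqrt{s/s_{\rm form}}$. Then w.h.p. there is a channel $Z\to\bar Z$ with*
$$I(X;Y|\bar Z)\le\frac v{2\gamma s}\Big(\int(t\wedge\theta)^2\,d\nu+o(1)\Big).$$
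*If $\theta=0$, this channel gives $I(X;Y|\bar Z)=0$ exactly.*

Both are proved in Appendix B. We also need an elementary estimate. Let $R$ be a rank-one matrix with entries $1+o(1)$, and let $\Phi$ have entries that are $o(1)$ and sum to zero. Expanding $(1+x)\ln(1+x)$ shows that the law proportional to $R+\Phi$ has relative entropy
$$\big(\tfrac12+o(1)\big)\,|\Phi|^2/d\tag{5}$$
with respect to the product law proportional to $R$. This is an upper bound on its mutual information, with equality when the two laws have the same marginals.

*Proof of Theorem III.1.* In part 1, Lemma A.1 gives $|M|_\infty\le\|M\|=o(1)$ and $|M|^2/d=(1+o(1))v/s$. The claim about $I(X;Y)$ follows from (5) with $R=ab^\top$ and $\Phi=M$.

Proposition III.4 is the required lower bound on the intrinsic information. For $\tau=0$ the upper bound is $I(X;Y{\downarrow}Z)\le I(X;Y)$. For $\tau>0$, apply Proposition III.5 with $\theta>\theta_\tau$ and let $\theta\downarrow\theta_\tau$. Part 2 is Proposition III.5 with $\theta=0$. ∎

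## IV. Conclusion and Discussion

For i.i.d. positive weights with an exponential moment, and legitimate alphabets of proportional size, we have located the points at which distillable secrecy and the secrecy cost disappear. Outside a window of vanishing relative width around $s_{\rm key}$, a repetition protocol on one pair of noisy bits per sample w.h.p. produces a key whenever any protocol does. Adaptive channel inputs do not move this threshold. The secrecy cost persists until Eve's alphabet is larger by a factor of order $n^2/\ln^2n$.

Several questions remain open here. Below $s_{\rm key}$ we prove that the key capacity is positive, but we do not determine its value. We do not know the widths of the two critical windows. Finally, Assumption II.1 excludes heavy-tailed weights, including the lognormal example of [1].

## Appendix A: Two random matrix lemmas

Put $\rho=\sqrt{vn/s}$ and let $\sigma_i$ be the nonzero singular values of $M$.

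**Lemma A.1.** *For every sequence $s$, the following hold w.h.p.:*

1. *$\|D\|$ and $\|M\|$ both equal $(1+\sqrt\gamma+o(1))\rho$.*
2. *$\mu=1+o(1)$, $\ |a-\mathbf 1|+|b-\mathbf 1|=O(s^{-1/2})$, and $|M-QDQ|=O(1/s)$.*
3. *$\frac1n\sum_i\phi(\sigma_i/\rho)=\int\phi\,d\nu+o(1)$ for each fixed continuous $\phi$ with $\phi(0)=0$.*

*Proof.* We use the following standard result, which is contained in the rigidity estimates of [14]. Let $H$ be an $n\times m$ matrix with $m/n\to\gamma$ and independent entries of mean zero and variance one, whose moments of each order are bounded uniformly in $n$. Then, in probability, $\|H\|/\sqrt n\to1+\sqrt\gamma$ and $\frac1n\sum_i\phi(\sigma_i(H)/\sqrt n)\to\int\phi\,d\nu$. By Rosenthal's inequality this applies to
$$H=s^{-1/2}\sum_zG_z=\sqrt{s/v}\,D .$$
This proves statements 1 and 3 for $D$.

Statement 2 follows from
$$|\mu-1|\le\frac{\|D\|}{\sqrt d},\qquad|a-\mathbf 1|\le\frac{\|D\|}{\sqrt m},\qquad|\mu b-\mathbf 1|\le\frac{\|D\|}{\sqrt n},$$
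together with $M=QMQ=QDQ-(Qa)(Qb)^\top$. In particular $\|M\|\le\|D\|+o(\rho)$. Since $M-D$ has rank at most two, interlacing gives statement 3 for $M$. That statement implies the matching lower bound on $\|M\|$. ∎

**Lemma A.2.** *Let $s\ge n^{5/2}$ and $\kappa=\sqrt v\,\mathbb E[G_1(j)^3]$, and let $e_j$ be the standard basis of $\mathbb R^d$. Then w.h.p.*
$$\Big\|\frac1s\sum_zG_zG_z^\top-I\Big\|=o(1),\qquad\max_j\Big\|\frac1s\sum_zV_z(j)G_zG_z^\top-I-\kappa e_je_j^\top\Big\|=o(1).$$

*Proof.* The subtracted matrices are the expectations of the summands. Choose $C$ such that $\mathbb P[|G_z|_\infty>C\ln s]\le s^{-10}$, and set the $z$-th summands to zero on this event. W.h.p. no summand changes. By Cauchy–Schwarz, the expectations change by $O(ds^{-5})$.

The truncated summands are positive semidefinite, have norm $O(d\ln^3s)$, and have expectations of norm $O(1)$. By the matrix Bernstein inequality [15], each average deviates from its expectation by more than $\delta\in(0,1)$ with probability at most
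$$2d\exp\big(-cs\delta^2/(d\ln^3s)\big).$$
Take $\delta=n^{-1/10}$ and a union bound over $j$. ∎

## Appendix B: Proofs of Propositions III.4 and III.5

The definition of $s_{\rm form}$ is equivalent to
$$\frac{3v\ln n}{\sqrt d}=c_\gamma\,n\rho\,\sqrt{s/s_{\rm form}} .\tag{6}$$
Expanding the cumulant generating function of each coordinate and using (4) gives
$$\ln\mathbb E\,e^{\langle u,G_z\rangle}=\tfrac12|u|^2+O(|u|^3/\sqrt n)\qquad\text{for }u\in L,\ |u|=o(\sqrt n).\tag{7}$$

For $\theta\ge0$, let $\Phi$ be the matrix obtained from $M$ by replacing each $\sigma_i$ with $\sigma_i\wedge\theta\rho$. Its rows and columns sum to zero, and $|\Phi|_\infty\le\|\Phi\|\le\theta\rho$. Since $n\rho^2/d=(1+o(1))v/(\gamma s)$, Lemma A.1 gives
$$\frac{|\Phi|^2}d=\frac v{\gamma s}\Big(\int(t\wedge\theta)^2d\nu+o(1)\Big),\qquad\frac{\langle\Phi,M\rangle}d=\frac v{\gamma s}\Big(\int t\,(t\wedge\theta)\,d\nu+o(1)\Big).\tag{8}$$

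### 1. The lower bound

For a probability vector $w$ on $[s]$, let $V_w$, $G_w$ and $\mu_w$ be the $w$-averages of $V_z$, $G_z$ and $\mu_z$. Put $P_w=V_w/(d\mu_w)$. Whatever channel Eve applies, each conditional law of $(X,Y)$ given $\bar Z$ is of this form.

Let $I_w$ be the mutual information of $P_w$, and write its marginals as $(\mathbf 1+f_w)/n$ and $(\mathbf 1+g_w)/m$. Then $f_w\oplus g_w=\sqrt v\,\Pi G_w/\mu_w$, and hence
$$\delta_w^2:=\frac{|f_w|^2}n+\frac{|g_w|^2}m=\frac{v\,|\Pi G_w|^2}{d\,\mu_w^2}.$$
The next lemma says that Eve cannot move the marginals far without creating correlation.

**Lemma B.1.** *Let $s\le n^5$ and fix $\varepsilon\in(0,1)$. Then w.h.p., for all $w$,*
$$|f_w|_\infty+|g_w|_\infty=o(1),\qquad\delta_w^2\le(6+2\varepsilon)\frac{v\ln n}d+I_w .$$

*Proof.* By Bernstein's inequality and a union bound, w.h.p. all row and column means of all $G_z$ are $O(\sqrt{\ln n/n})$, and $\max_z|\mu_z-1|=O(\sqrt{\ln n/d})$. This proves the first claim and also gives $\max_z|\Pi G_z|^2\le Cn\ln n$.

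*Step 1: a large shift requires concentrated weights.* Put $t_0=\sqrt{(6+\varepsilon)\ln n}$ and $t_1=n^{\varepsilon/12}$. Fix a unit vector $u\in L$ and let $\xi_z=\langle u,G_z\rangle$. By (7),
$$\mathbb P[\xi_z>t_0]\le n^{-3-\varepsilon/2+o(1)},\qquad\mathbb P[\xi_z>t_1]\le e^{-t_1^2/3}.$$
Among $s$ independent events of probability at most $p$, at least $k$ occur with probability at most $(esp/k)^k$. So, except with probability $2e^{-nt_1/4}$, at most $n^{2-\varepsilon/3}$ of the $\xi_z$ exceed $t_0$ and at most $n/t_1$ exceed $t_1$. In that case, for large $n$,
$$\sum_z(\xi_z-t_0)_+^2\le n^{2-\varepsilon/3}t_1^2+\frac n{t_1}\,Cn\ln n\le n^{2-\varepsilon/15}.$$
By Cauchy–Schwarz, $\langle u,G_w\rangle\le t_0+n^{1-\varepsilon/30}|w|$ for every $w$.

The unit sphere of $L$ has a $1/n$-net with $e^{O(n\ln n)}$ points. A union bound over this net shows that w.h.p., for all $w$,
$$\delta_w\le(1+o(1))\sqrt{v/d}\;t_0+Cn^{-\varepsilon/30}|w| .\tag{9}$$

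*Step 2: concentrated weights create correlation.* The $d$ vectors $(G_z(j))_{z\in[s]}$ are i.i.d. With independent uniform signs $\zeta_j$, the symmetrization and contraction inequalities [16] give
$$\mathbb E\sup_w\frac{\big||G_w|_1-\mathbb E|G_w|_1\big|}d\le4\,\mathbb E\max_z\Big|\frac1d\sum_j\zeta_jG_z(j)\Big|\le C\sqrt{\frac{\ln n}d}.$$
Each $G_w(j)$ has second moment $|w|^2$ and fourth moment at most $C|w|^4$. By Hölder's inequality, $\mathbb E|G_w(j)|\ge c|w|$. Markov's inequality now shows that w.h.p., for all $w$,
$$|G_w|_1/d\ge c|w|-\ln n/\sqrt d .$$

On the other hand, $\sqrt v\,G_w=\mu_w(dP_w-\mathbf 1)+(\mu_w-1)\mathbf 1$. Pinsker's inequality and the triangle inequality give $|P_w-\mathbf 1/d|_1\le\sqrt{2I_w}+2\delta_w$. Consequently
$$|w|\le C\big(\sqrt{I_w}+\delta_w+\ln n/\sqrt d\big).$$
Inserting this in (9) and rearranging gives
$$\delta_w\le(1+o(1))\sqrt{v/d}\;t_0+o(1)\sqrt{I_w}.$$
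Squaring proves the lemma. ∎

*Proof of Proposition III.4.* Take $\theta=\theta_\tau$. Since $s/n\to\infty$, we have $|\Phi|_\infty\le\|\Phi\|=o(1)$. Also $s\le n^5$ for large $n$, so Lemma B.1 applies.

Let $P_w^\times$ be the product of the marginals of $P_w$. Its entries are $(1+o(1))/d$. The variational formula for relative entropy, together with $\ln x\le x-1$, gives
$$I_w\ge\langle P_w,\Phi\rangle-\ln\sum_jP_w^\times(j)e^{\Phi(j)}\ge\langle P_w,\Phi\rangle-\frac{f_w^\top\Phi g_w}d-\big(\tfrac12+o(1)\big)\frac{|\Phi|^2}d .$$
Moreover $f_w^\top\Phi g_w/d\le\|\Phi\|\delta_w^2/(2\sqrt d)$. Apply Lemma B.1 and average over the values of $\bar Z$. Uniformly over Eve's channels, we obtain
$$(1+o(1))\,I(X;Y|\bar Z)\ge\langle P_{XY},\Phi\rangle-(3+\varepsilon)\frac{v\ln n}{d^{3/2}}\,\theta\rho-\big(\tfrac12+o(1)\big)\frac{|\Phi|^2}d .$$
By Lemma A.1,
$$\langle P_{XY},\Phi\rangle=\frac{\langle M,\Phi\rangle+(a-\mathbf 1)^\top\Phi(b-\mathbf 1)}{d\mu}=\frac{\langle M,\Phi\rangle}d+o(1/s).$$
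By (6) and (8), the right-hand side of the lower bound is therefore
$$\frac v{\gamma s}\Big(\int t\,(t\wedge\theta)\,d\nu-\big(1+\tfrac\varepsilon3\big)\theta c_\gamma\sqrt\tau-\frac12\int(t\wedge\theta)^2d\nu+o(1)\Big).$$
Now $c_\gamma\sqrt\tau=\int(t-\theta)_+d\nu$ and $t(t\wedge\theta)-\theta(t-\theta)_+=(t\wedge\theta)^2$. The expression thus equals $\frac v{2s}(\Psi(\tau)-O(\varepsilon)+o(1))$. As $\varepsilon$ is arbitrary, the proposition follows. ∎

### 2. The upper bound

The next lemma shows that every shift of length slightly below $\sqrt{6\ln n}$ can be realized exactly, with controlled weights.

**Lemma B.2.** *Fix $\varepsilon,\eta\in(0,1)$ and let $s\ge n^5/\ln^3n$. There is $c_*>0$ such that w.h.p. the following holds. For every $u\in L$ with $|u|^2\le(6-\varepsilon)\ln n$, every matrix $T$ with $|T-\mathbf 1-\sqrt v\,u|\le c_*$, and every set $\mathcal B\subset[s]$ with at most $sn^{-10}$ elements, there are weights $w_z$ that vanish on $\mathcal B$ and satisfy*
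$$0\le w_z\le(1+\eta)\,e^{\langle u,G_z\rangle-|u|^2/2},\qquad\frac1s\sum_zw_zV_z=T .$$

*Proof.* Put $\Lambda=n^{3-\varepsilon/4}$ and $\omega_z=\Lambda\wedge e^{\langle u,G_z\rangle-|u|^2/2}$. The matrices $\frac1s\sum_{z\notin\mathcal B}w_zV_z$ with $0\le w_z\le(1+\eta)\omega_z$ form a compact convex set. By the separation theorem, it suffices to show that its support function satisfies
$$\frac{1+\eta}s\sum_{z\notin\mathcal B}\omega_z\langle\lambda,V_z\rangle_+\ge\langle\lambda,\mathbf 1+\sqrt v\,u\rangle+c_*\tag{10}$$
for all unit vectors $\lambda\in\mathbb R^d$.

*Step 1: the expectation.* Fix $u$ and $\lambda$. Let $\mathbb P_u$ be the law of $G_1$ tilted by $e^{\langle u,G_1\rangle}$. By (7), its density is $(1+o(1))e^{\langle u,G_1\rangle-|u|^2/2}$. Under $\mathbb P_u$ the coordinates are independent, with variances $1+o(1)$ and bounded fourth moments. Also $|\mathbb E_uG_1-u|\le C|u|_\infty|u|=o(1)$.

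With $\beta=\varepsilon/20$, Markov's inequality and (7) give
$$\mathbb P_u[\omega_1=\Lambda]\le(1+o(1))\,\Lambda^{-\beta}e^{\beta(1+\beta)|u|^2/2}=o(1).$$

Let $\xi=\langle\lambda,V_1\rangle$ and $r^2=\mathbb E_u\xi^2$, so that $r^2\ge v/2$. We have $\mathbb E_u\xi^4\le Cr^4$, and hence $\mathbb E_u|\xi|\ge c_0r$ for a constant $c_0>0$. Furthermore,
$$\mathbb E[\omega_1\xi_+]\ge\mathbb E_u\xi_+-o(r),\qquad\mathbb E_u\xi=\langle\lambda,\mathbf 1+\sqrt v\,u\rangle+o(1).$$
Since $(1+\eta)\xi_+\ge\xi+\eta|\xi|$, it follows that for large $n$
$$(1+\eta)\,\mathbb E[\omega_1\xi_+]\ge\langle\lambda,\mathbf 1+\sqrt v\,u\rangle+c_0\eta r/2 .$$

*Step 2: concentration.* The average of $s$ i.i.d. nonnegative variables with second moment $m_2$ falls below its mean by more than $x$ with probability at most $e^{-sx^2/(2m_2)}$ [17]. Here $\mathbb E[\omega_1^2\xi_+^2]\le2\Lambda r^2$. Take $x=c_0\eta r/8$ and $c_*=c_0\eta\sqrt{v/2}/8$. Then (10) holds with $\mathcal B=\emptyset$ and margin $2c_*$, except with probability
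$$e^{-cs/\Lambda}\le\exp\big(-cn^{2+\varepsilon/4}/\ln^3n\big).$$

*Step 3: uniformity.* The set of pairs $(u,\lambda)$ has an $n^{-7}$-net with $e^{O(n^2\ln n)}$ points. So w.h.p. the conclusion of Step 2 holds on the whole net. By Markov's inequality, w.h.p.
$$\frac1s\sum_z\big(|G_z|^2+|V_z|^2\big)\le d\ln n .$$
On this event both sides of (10) are Lipschitz in $(u,\lambda)$ with constant $O(\Lambda d\ln n)=o(n^6)$. Passing from the net to all pairs therefore costs $o(1)$. By Cauchy–Schwarz, deleting any admissible $\mathcal B$ costs at most $2\Lambda n^{-5}\sqrt{d\ln n}=o(1)$. This proves (10). ∎

*Proof of Proposition III.5.* The hypothesis implies that $s\ge n^5/\ln^3n$ for large $n$.

*Step 1: the target laws.* Write $M=\sum_{i=1}^k\sigma_i\,l_ir_i^\top$ with unit singular vectors $l_i$ and $r_i$, which are orthogonal to $\mathbf 1$. For a small fixed $\eta>0$ put $\alpha_i=(\sigma_i-\theta\rho)_+/(1-\eta)$. For $\zeta\in\{\pm1\}^k$ define
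$$f_\zeta=(n/m)^{1/4}\sum_i\zeta_i\sqrt{\alpha_i}\,l_i,\qquad g_\zeta=(m/n)^{1/4}\sum_i\zeta_i\sqrt{\alpha_i}\,r_i,$$
$$T_\zeta=(a+f_\zeta)(b+g_\zeta)^\top+\Phi .$$
Let $\mathbb E_\zeta$ denote the uniform average over $\zeta$. Then $(1-\eta)\mathbb E_\zeta f_\zeta g_\zeta^\top=M-\Phi$, and so
$$N=(1-\eta)\,\mathbb E_\zeta T_\zeta+\eta\,(ab^\top+\Phi).\tag{11}$$

Write $u_\zeta=(f_\zeta\oplus g_\zeta)/\sqrt v=\sum_i\zeta_iu_i$. The vectors $u_i\in L$ are orthogonal, with $|u_i|^2=2\sqrt d\,\alpha_i/v$. By Lemma A.1 and (6),
$$|u_\zeta|^2=\frac{6\ln n}{1-\eta}\cdot\frac{\int(t-\theta)_+d\nu+o(1)}{c_\gamma\sqrt{s/s_{\rm form}}}\le(6-\varepsilon)\ln n,$$
provided that $\eta$ and $\varepsilon$ are small enough. In particular $|f_\zeta|^2+|g_\zeta|^2=O(\ln n/n)$ by (4).

Lemma A.1 now shows that each term on the right of
$$T_\zeta-\mathbf 1-\sqrt v\,u_\zeta=(ab^\top-\mathbf 1)+(a-\mathbf 1)g_\zeta^\top+f_\zeta(b-\mathbf 1)^\top+f_\zeta g_\zeta^\top+\Phi$$
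has Euclidean norm $o(1)$. Hence Lemma B.2 applies to every pair $(u_\zeta,T_\zeta)$.

*Step 2: almost no letter is overused.* We claim that w.h.p., for all $z$ outside a set $\mathcal B$ of at most $sn^{-10}$ letters,
$$\mathbb E_\zeta\,e^{\langle u_\zeta,G_z\rangle-|u_\zeta|^2/2}\le1+o(1).\tag{12}$$
Put $\Gamma=\sum_iu_iu_i^\top$. Since $\cosh x\le e^{x^2/2}$, the left-hand side is at most $\exp\big(\frac12(G_z^\top\Gamma G_z-\operatorname{tr}\Gamma)\big)$.

The matrix $\Gamma$ depends on $G_z$, but only weakly. Define $\iota:\mathbb R^{n+m}\to\mathbb R^d$ by $\iota(f,g)=(f/\sqrt m)\oplus(g/\sqrt n)$. Then
$$\Gamma=\Gamma(M):=\frac{2\sqrt d}{v(1-\eta)}\;\iota\left(\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}-\theta\rho I\right)_{\!+}\iota^\top .$$
The positive part of a symmetric matrix is its Euclidean projection onto the positive semidefinite cone. The map $M\mapsto\Gamma(M)$ is therefore $O(n)$-Lipschitz in the Frobenius norm. It vanishes at $0$, so $|\Gamma|=O(n^2/\sqrt s)=o(n^{-1/3})$.

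The matrix $\Gamma_z=\Gamma\big(Q(D-\sqrt v\,G_z/s)Q\big)$ is independent of $G_z$. On the event of Lemma A.1,
$$|\Gamma-\Gamma_z|\le Cn(1+|G_z|)/s\qquad\text{for all }z.$$
Let $\mathcal B$ consist of the letters $z$ for which at least one of the following holds:

- $|G_z|>n^{1.1}$;
- $|\Gamma_z|\le n^{-1/3}$ and $|G_z^\top\Gamma_zG_z-\operatorname{tr}\Gamma_z|>n^{-1/4}$.

For every fixed $p\ge2$ we have $\mathbb E|G_z|^p\le C_pn^p$. For every deterministic matrix $A$ we also have [18, Lemma B.26]
$$\mathbb E\big|G_z^\top AG_z-\operatorname{tr}A\big|^p\le C_p|A|^p .$$
Taking $p$ large gives $\mathbb P[z\in\mathcal B]\le n^{-11}$ for large $n$. By Markov's inequality, w.h.p. $\mathcal B$ has at most $sn^{-10}$ elements.

For $z\notin\mathcal B$ we have $|\Gamma-\Gamma_z|\le Cn^{2.1}/s$. It follows that $|\Gamma_z|\le n^{-1/3}$, and therefore
$$|G_z^\top\Gamma G_z-\operatorname{tr}\Gamma|\le n^{-1/4}+(n^{2.2}+\sqrt d)\,|\Gamma-\Gamma_z|=o(1).$$
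This proves (12).

*Step 3: Eve's channel.* Let $w_z(\zeta)$ be the weights that Lemma B.2 provides for $(u_\zeta,T_\zeta,\mathcal B)$. On input $z$, Eve outputs $\bar Z=\zeta$ with probability $(1-\eta)2^{-k}w_z(\zeta)$. By (12), these probabilities sum to at most $(1-\eta^2)(1+o(1))\le1$. With the remaining probability she outputs an erasure symbol.

Given $\bar Z=\zeta$, the law of $(X,Y)$ is proportional to $T_\zeta$. Given an erasure, it is proportional to $ab^\top+\Phi$, by (11). Each of these matrices has the form $R+\Phi$, where $R$ has rank one and entries $1+o(1)$. The bound on $I(X;Y|\bar Z)$ follows from (5) and (8). If $\theta=0$, then $\Phi=0$ and every conditional law is exactly a product. ∎

## References

1. T. Sutter, D. Sutter and J. Lygeros, "Capacity of random channels with large alphabets," *Adv. Math. Commun.* 11, 813–835 (2017); arXiv:1503.04108.
2. U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory* 39, 733 (1993).
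3. R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. Part I: Secret sharing," *IEEE Trans. Inf. Theory* 39, 1121 (1993).
4. A. Gohari, O. Günlü and G. Kramer, "Coding for positive rate in the source model key agreement problem," *IEEE Trans. Inf. Theory* 66, 6303 (2020).
5. U. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory* 45, 499 (1999).
6. R. Renner and S. Wolf, "New bounds in secret-key agreement: The gap between formation and secrecy extraction," *EUROCRYPT 2003*, 562–577.
7. N. Gisin and S. Wolf, "Linking classical and quantum key agreement: Is there 'bound information'?," *CRYPTO 2000*, 482–500.
8. J. Pauwels, N. Gisin and R. Renner, "Bipartite bound information exists," arXiv:2607.25838 (2026).
9. S. Sun, D. Bhatti and D. Elkouss, "Existence of bound secrecy in quantum key distribution," arXiv:2611.37185 (2026).
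10. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals. Part I," *IEEE Trans. Inf. Theory* 56, 3973 (2010).
11. G. Aubrun, "Partial transposition of random states and non-centered semicircular distributions," *Random Matrices Theory Appl.* 1, 1250001 (2012).
12. G. Aubrun, S. Szarek and D. Ye, "Entanglement thresholds for random induced states," *Comm. Pure Appl. Math.* 67, 129 (2014).
13. M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory* 43, 712 (1997).
14. A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin, "Isotropic local laws for sample covariance and generalized Wigner matrices," *Electron. J. Probab.* 19, no. 33 (2014).
15. J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.* 12, 389 (2012).
16. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
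17. A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.* 4, art. 15 (2003).
18. Z. Bai and J. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. (Springer, 2010).
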